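# Provable Security Against Local Model Extraction Attacks by an Efficient Observational Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a server prevent model extraction just by watching the queries? Karchmer (SaTML '23) proposed to prove such a guarantee by turning any accepted attack into a learner that uses only random examples. He showed that Covert Learning obstructs this plan for Boolean decision trees, and asked whether the obstruction extends to neural networks.

We carry out the plan for a restricted family of attackers, called *local clients*. It works for every class of classifiers on the unit sphere of $\mathbb R^d$ that is closed under orthogonal maps. It also works for every class on $[q]^d$, with $\sqrt d\le q\le d$, that is closed under renaming features and values. The defense rejects a batch if two queries are too similar.

A local client chooses one batch arbitrarily and may keep a trapdoor. It reads the batch's labels only through approximate weighted sums of polynomially many functions, fixed in advance, of at most $d^{1/25}$ labels each. We prove unconditionally that an extraction attack of this kind yields a passive statistical query learner of polynomial query complexity. If the client is efficient, it may also use random examples freely. We then obtain an efficient weak learner, and an efficient learner of essentially the client's accuracy when the sums are requested in constantly many rounds.

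Under the Continuous LWE assumption, the defense therefore protects a family of one-hidden-layer ReLU classifiers from all efficient local clients. Without the defense, a local client extracts them. Security against unrestricted efficient clients remains open.

## 1 Introduction

An *observational model extraction defense* (OMED) inspects a batch of queries and either rejects it or returns the exact labels. Karchmer [14] introduced this abstraction of monitors such as PRADA [13]. The monitor has to accept honest clients, so it must give away labelled random examples. The most it can achieve is to give away nothing else of use.

### 1.1 Towards a Reduction from Passive Learning

Section 1.1 of [14] describes the desired theorem: an extraction attack that gets past the monitor should yield a PAC learner for the benign distribution. The main result of [14] goes the other way. Under a Learning Parity with Noise assumption, Covert Learning [5] extracts Boolean decision trees with queries that look random to every efficient monitor. Extending this attack to neural networks is left open. We ask:

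> Is there a simple efficient monitor, and a broad family of model classes, for which the techniques behind covert attacks provably gain nothing over random examples?

### 1.2 Our Contributions

We answer yes for classes with enough symmetry. On the sphere, these include every architecture with an unconstrained fully connected first layer. On $[q]^d$, with $\sqrt d\le q\le d$, they include decision trees that split on arbitrary subsets of a feature's values. The monitor compares queries two at a time and needs no knowledge of the model.

- We define *local clients*, a statistical query model for an attacker who chooses its own batch (Section 3). The choice of batch and the client's secret information are unrestricted.

- We give a black-box reduction from passive learning to extraction by a polynomial-size local client (Theorem 4.1). For clients that take no extra random examples, every superpolynomial statistical query lower bound for a symmetric class becomes a security theorem. For efficient clients, which may take such examples, so does every hardness result for weak learning.

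- Under Continuous LWE, no efficient local client that passes the monitor extracts one-hidden-layer ReLU classifiers of width $4d$ (Corollary 4.5). Within the local model, this answers the question of [14] negatively.

- We prove unconditional security against polynomial-size local clients that choose queries adaptively but take no extra examples. This applies to the same networks and to a family of categorical decision trees (Section 5). Both families fall to local clients once the monitor is removed.

### 1.3 Why Comparing Pairs Is Enough

Over $\{0,1\}^d$, an attacker can submit an even number $t$ of queries that are uniform subject to their XOR being the $i$th unit vector [12]. Any $t-1$ of them are independent, yet the product of their labels reveals the $i$th bit of a hidden parity. Checking pairs is useless against this attack, and our theorem fails on the Boolean cube.

On the sphere, symmetry lets us assume that the model is randomly oriented relative to the batch. Take a small group of nearly orthogonal queries and fix the positions of all but one. The last query is still free to move. Moreover, two independent choices for it are distributed much like two unrelated random points. The Cauchy–Schwarz inequality then turns any signal in the group into a correlation between two random examples, which a passive learner can measure.

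### 1.4 More Related Work

**Defenses.** Monitors based on distances between queries appear in [6, 13]. Ghazi, Manurangsi and Steinke [10] prove security against all efficient clients for a server that adds noise to hashed parities, in the random oracle model. They also give defenses whose benign distribution depends on the attacker, and a covert attack on ordinary parities. We restrict the attacker, and in exchange obtain exact labels, a fixed natural distribution and arbitrary symmetric classes.

**Techniques.** Statistical queries are due to Kearns [16]. Queries on tuples of *independent* examples are compared with ordinary ones in [3, 9]. Our tuples are designed by the attacker. The Cauchy–Schwarz step follows Babai, Nisan and Szegedy [1], whose method was used for learning in [15]. The update rule in our learner is standard [8, 20]. Periodic neurons were linked to Continuous LWE in [19]. The attack in Proposition 5.3 adapts the gradient outer product method (see [7]).

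**What locality leaves out.** We do not cover lattice trapdoor attacks [14, §1.4] or algebraic decoding of the whole batch. This is a real limitation. For noisy XOR on certain expanders, algebraic decoders succeed although all local statistics fail [2, 11].

### 1.5 Organization

Section 2 fixes notation, and Section 3 defines the defense and the clients. Section 4 proves the reduction. Section 5 treats adaptive queries.

## 2 Technical Preliminaries

### 2.1 Domains and Symmetries

We treat two settings together.

| Setting | Domain $\Omega$ | Group $\Gamma$ | Similarity of $x,x'$ |
|---|---|---|---|
| Spherical | unit sphere of $\mathbb R^d$ | orthogonal maps | $\lvert\langle x,x'\rangle\rvert$ |
| Categorical | $[q]^d$, $\sqrt d\le q\le d$ | permute the positions, and permute the values separately at each position | fraction of agreeing positions |

Random elements of $\Omega$ and of groups are uniform. For functions on $\Omega$ we write $\langle f,g\rangle=\mathbb E_z f(z)g(z)$, with the corresponding norm. A model is a function $f:\Omega\to\{-1,1\}$. A class is *symmetric* if it is closed under $f\mapsto f\circ V$ for all $V\in\Gamma$.

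All functions are measurable, and $d$ is sufficiently large. As is customary for continuous problems, we suppress the rounding of real numbers. A function into $[-1,1]$ is *samplable* if a randomized procedure returns, on each input, a number in $[-1,1]$ whose mean is the function's value.

### 2.2 Learnability

A *passive learner* receives independent examples $(z,f(z))$ with $z$ uniform. A *statistical query (SQ) learner* only obtains values $\langle f,\psi\rangle$, for functions $\psi:\Omega\to[-1,1]$ of its choice, up to an additive tolerance.

A Continuous LWE (CLWE) sample with secret unit vector $w$ is $(y,\ \gamma\langle w,y\rangle+e \bmod 1)$. Here $y\sim N(0,I/2\pi)$ and $e\sim N(0,\sigma^2/2\pi)$. The *CLWE assumption* says that, for $2\sqrt d\le\gamma\le d^{O(1)}$ and inverse-polynomial $\sigma$, no efficient algorithm distinguishes samples with a uniformly random secret from samples whose last coordinate is independent and uniform. It follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [4].

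## 3 The Pairwise Defense and Local Clients

**Definition 3.1 (Pairwise OMED).** Let $\mu=d^{-1/3}$. The monitor accepts $x_1,\dots,x_m$ if the similarity of $x_i,x_j$ is at most $\mu$ for all $i\ne j$.

The monitor takes $O(m^2d)$ operations. It rejects $m$ independent uniform queries with probability at most $m^2\exp(-d^{1/3}/2)$, by the spherical cap bound or Hoeffding's inequality. It is therefore complete in the sense of [14]. We do not try to reject every dishonest batch. We show that the accepted ones do not help.

### 3.1 The Client

Fix any constant $\alpha>0$, and put $\beta=d^\alpha$.

**Definition 3.2 (Local client).** A client of size $K$ and locality $t$ interacts with a model $f$ as follows.

1. Using private coins, it chooses queries $x_1,\dots,x_m$ and *probes* $\varphi_1,\dots,\varphi_N$, where $m,N\le K$. Each probe $\varphi_i:\{-1,1\}^m\to[-1,1]$ depends only on a set $T_i$ of coordinates, with $1\le|T_i|\le t$. The interaction ends if the monitor rejects. Otherwise let $y_j=f(x_j)$.

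2. It may receive up to $K$ independent uniform labelled examples in the clear.

3. It makes at most $K$ requests, in $R\le K$ adaptive rounds. A request is a nonzero vector $w\in\mathbb R^N$. A *valid reply* is any number within $\tau(w)$ of $\sum_iw_i\varphi_i(y)$, where
$$\tau(w)=\sqrt{\beta\, t\,\|w\|_1\,\ell(w)},\qquad \ell(w)=\max_j\sum_{i:\,j\in T_i}|w_i|.$$

4. It outputs a hypothesis $\hat f:\Omega\to\{-1,1\}$.

The client's running time includes the time to evaluate its probes and its hypothesis. For an average of $L$ probes on disjoint sets, the tolerance is $\sqrt{\beta t/L}$. This is the usual sampling error times $\sqrt{\beta t}$.

**Definition 3.3 (Extraction).** The client *$\varepsilon$-extracts a random copy of $f$* if the following holds for every rule that chooses valid replies. When the model is $f\circ V$ for uniform $V\in\Gamma$, with probability at least $1/K$ the batch is accepted and $\hat f$ has error at most $\varepsilon$ against $f\circ V$. The rule may be randomized, and may depend on $f$, $V$, the batch, the probes and the requests.

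A client that extracts every member of a symmetric class, with probability at least $1/K$ under every valid rule, also extracts a random copy of each member.

### 3.2 Known Attacks As Special Cases

The Kushilevitz–Mansour algorithm [17] can be run on one batch of pairs. Its probes are products of two labels, and its weights are adaptively chosen characters. The attack of Section 1.3 uses products of $t$ labels. Shuffling or masking the queries changes only Step 1, and weights may depend on the secret key. Large-batch gradient descent with bounded, approximate gradients has locality one, since each example's gradient is an affine function of its label.

## 4 From Local Attacks to Passive Learners

**Theorem 4.1.** *Consider a local client of size $K=d^{O(1)}$ and locality $t\le d^{1/25}$, with $R$ rounds and running time $T$. There is a passive learner, using the client as a black box, with the following property. If the client $\varepsilon$-extracts a random copy of $f$, then with probability $1-o(1)$ the learner learns $f$ to error $\varepsilon+1/K$. Moreover:*

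*(a) The learner and its hypothesis run in time $d^{O(R)}T$.*

*(b) If the client skips Step 2, the learner is an SQ learner with $d^{O(1)}$ queries of tolerance $d^{-O(1)}$, for every $R$ and $T$.*

*(c) If $\varepsilon\le 1/2-2/K$, a variant outputs, with probability $1-o(1)$, a function $\psi:\Omega\to[-1,1]$ with $\langle f,\psi\rangle\ge d^{-O(1)}$. The variant and $\psi$ run in time $d^{O(1)}T$, for every $R$.*

*The implied constants depend only on $\alpha$ and the exponent of $K$.*

### 4.1 Resampling One Query

The following lemma is the only place where the monitor's test is used.

**Lemma 4.2.** *Let $x_1,\dots,x_r$ have pairwise similarity at most $\mu$, where $r\le d^{1/20}$. Let $W:\Gamma\to[-1,1]$ be samplable. There are at most $d+1$ kernels $J:\Omega^2\to[-1,1]$, each samplable in polynomial time with at most 16 samples of $W$, with the following property.*

*Let $g:\Omega\to[-2,2]$, and let $A:\Gamma\to[-1,1]$ depend only on $Vx_2,\dots,Vx_r$. If*
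$$\big|\mathbb E_V\,W(V)\,g(Vx_1)\,A(V)\big|\ge\kappa\ge\exp(-d^{1/6}),$$
*then one of the kernels satisfies $|\mathbb E_{z,z'}\,g(z)g(z')J(z,z')|\ge(\kappa/d)^{32}$, for independent uniform $z,z'$.*

The kernels do not depend on $A$. This matters because $A$ will involve labels that the learner cannot obtain.

*Proof.* Write $x=x_1$. Let $H$ be a closed subgroup of $\Gamma$ that fixes $x_2,\dots,x_r$, and define
$$(Bg)(V)=\mathbb E_{U\in H}\,W(VU)\,g(VUx).$$
Since $A(VU)=A(V)$, the hypothesis says that $|\mathbb E_V A(V)(Bg)(V)|\ge\kappa$. By Cauchy–Schwarz and invariance of the uniform measure,
$$\kappa^2\le\|Bg\|^2=\mathbb E_{V,U}\,W(V)W(VU)\,g(Vx)\,g(VUx).\tag{1}$$

**The spherical setting.** Let $H$ be the full stabilizer of $x_2,\dots,x_r$. Let $b$ be the squared length of the projection of $x$ onto their span. Their Gram matrix has least eigenvalue at least $1-r\mu\ge1/2$, so $b\le2r\mu^2\le2d^{-37/60}$.

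Put $n=d-r+1$ and $\rho=\langle x,Ux\rangle$. Then $\rho=b+(1-b)\xi$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^n$. The density of $\xi$ is $c_n(1-\xi^2)^{(n-3)/2}$, and $c_n$ increases with $n$.

Let $\nu_1$ be the density of $\rho$, and let $\nu_0$ be the density of the inner product of two independent points of $\Omega$. For $|\rho|\le d^{-2/5}$,
$$\begin{aligned}\ln\frac{\nu_1(\rho)}{\nu_0(\rho)}&\le-\ln(1-b)-\frac{n-3}2(\rho-b)^2+\frac{d-3}2(\rho^2+\rho^4)\\&\le2b+r\rho^2+db|\rho|+d\rho^4=o(1).\end{aligned}$$
Hence $\nu_1\le2\nu_0$ on this range. By the cap bound, $\nu_1$ has mass at most $2\exp(-d^{1/5}/10)$ outside it. For $\rho=\langle z,z'\rangle$, define
$$J(z,z')=\mathbf 1\big[|\rho|\le d^{-2/5}\big]\,\frac{\nu_1(\rho)}{2\nu_0(\rho)}\;\mathbb E\big[W(V)W(VU)\ \big|\ Vx=z,\ VUx=z'\big].$$

To sample the conditional expectation, draw $U\in H$ subject to $\langle x,Ux\rangle=\rho$. Then draw $V$ subject to $Vx=z$ and $VUx=z'$, and multiply independent samples of $W(V)$ and $W(VU)$. Both draws amount to completing orthonormal bases at random.

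Given $U$, the pair $(Vx,VUx)$ is uniform among pairs with inner product $\rho$. So (1) gives
$$\mathbb E\,g(z)g(z')J(z,z')\ge\tfrac12\big(\kappa^2-8e^{-d^{1/5}/10}\big)\ge\kappa^2/4.$$

**The categorical setting.** Let $H$ consist of the elements that move no position and, at each position, fix all values used there by $x_2,\dots,x_r$. Here one resampling step does not mix well enough, so we take eight. Since $B^*B$ is positive semidefinite and $\|g\|^2\le4$, Jensen's inequality and (1) give
$$\kappa^{16}/4^7\le\langle g,(B^*B)^8g\rangle=\mathbb E\Big[g(z_0)g(z_8)\prod_{s=1}^8W(V_s)W(V_sU_s)\Big].\tag{2}$$
In this expansion, $V_1\in\Gamma$, $U_s\in H$ and $S_s\in\operatorname{Stab}(x)$ are independent and uniform. We set $V_{s+1}=V_sU_sS_s$, $z_0=V_1x$ and $z_s=V_sU_sx$.

We first bound the law of $(z_0,z_8)$. Put $\theta_i=1$ if another query agrees with $x$ at position $i$. Otherwise put $\theta_i=u_i/((q-u_i)(q-1))$, where $u_i<r$ is the number of values that the other queries use at $i$. The average of the $\theta_i$ is $\bar\theta\le r\mu+1/(q-1)\le d^{-1/4}$.

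A step from $z_{s-1}$ to $z_s$ assigns the numbers $\theta_i$ to the positions by a fresh uniform permutation. Each position then independently keeps its value with its assigned probability, and is otherwise redrawn uniformly from $[q]$. Indeed, a shared value never changes. An unshared value stays with probability $1/(q-u_i)=\theta_i+(1-\theta_i)/q$, and all other outcomes are equally likely.

Let $\Theta_i$ be the product of the eight numbers assigned to position $i$. Maclaurin's inequality gives $\mathbb E\prod_{i\in S}\Theta_i\le\bar\theta^{\,8|S|}$ for every set $S$. Thus the density of $(z_0,z_8)$ relative to an independent pair is at most
$$\mathbb E\prod_i(1+q\Theta_i)\le(1+q\bar\theta^{\,8})^d\le e.\tag{3}$$

For some $D\in\{0,\dots,d\}$, the event that $z_0,z_8$ have Hamming distance $D$ contributes at least $\kappa_1=\kappa^{16}/(4^7(d+1))$ to (2). This event has probability at least $\kappa_1/4$. By (3), an independent pair has distance $D$ with probability at least $\kappa_1/(4e)$.

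For each $D$, define $J_D(z,z')$ by the following sampler. Draw the $U_s$ and $S_s$, which determine the distance between $z_0$ and $z_8$. Return zero unless this distance and the distance between $z$ and $z'$ both equal $D$. Otherwise draw $V_1$ subject to $(z_0,z_8)=(z,z')$, and return the product of independent samples of the 16 factors $W$ in (2).

The group acts transitively on pairs at distance $D$. So $\mathbb E\,g(z)g(z')J_D(z,z')$ equals the contribution of distance $D$ to (2), times the probability that an independent pair has that distance. For the value of $D$ found above, this is at least $\kappa_1^2/(4e)\ge(\kappa/d)^{32}$. □

### 4.2 Isolating One Query

Extend each probe multilinearly to $[-1,1]^m$. For $y,\bar y\in[-1,1]^m$, put $\Delta_i=\varphi_i(y)-\varphi_i(\bar y)$. For a request $w$, put $\hat w=w/\tau(w)$. Then $|\hat w_i|\le1$, because $|w_i|\le\min(\|w\|_1,\ell(w))$.

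For $I=(i_1,\dots,i_{2p})\in[N]^{2p}$, write $\hat w_I=\prod_a\hat w_{i_a}$ and $\Delta_I=\prod_a\Delta_{i_a}$. Call $I$ *split* if one of the sets $T_{i_1},\dots,T_{i_{2p}}$ is disjoint from the other $2p-1$.

**Lemma 4.3.** *For every integer $p\ge1$,*
$$\Big(\sum_i\hat w_i\Delta_i\Big)^{2p}\le(8ep/\beta)^p+\sum_{I\text{ split}}\hat w_I\Delta_I.\tag{4}$$
*For each split $I$ there is an expansion with at most $t$ terms,*
$$\Delta_I=4^p\sum_j(y_j-\bar y_j)A_{I,j},\tag{5}$$
*where $|A_{I,j}|\le1$ and $A_{I,j}$ depends only on the pairs $(y_l,\bar y_l)$ with $l\in\bigcup_aT_{i_a}\setminus\{j\}$.*

*Proof.* Draw $i_1,\dots,i_{2p}$ independently, with probabilities $|w_i|/\|w\|_1$. A set $T_i$ drawn this way meets any fixed set of size at most $t$ with probability at most $\delta=t\ell(w)/\|w\|_1$.

If $I$ is not split, the intersection graph of its sets has no isolated vertex, so it contains a forest with $p$ edges. There are at most $\binom{2p^2}{p}\le(2ep)^p$ such forests. Removing leaves one at a time shows that each occurs with probability at most $\delta^p$. Therefore
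$$\sum_{I\text{ not split}}|\hat w_I|\le\big(\|w\|_1/\tau(w)\big)^{2p}(2ep\delta)^p=(2ep/\beta)^p.$$
Since $|\Delta_I|\le4^p$, this proves (4).

For (5), take a probe $\varphi$ in $I$ whose set is disjoint from the others. Changing its arguments one at a time gives
$$\varphi(y)-\varphi(\bar y)=\sum_j(y_j-\bar y_j)\,\partial_j\varphi(\bar y_{<j},y_{>j}).$$
Each derivative lies in $[-1,1]$ and does not involve coordinate $j$. The other $2p-1$ factors of $\Delta_I$ lie in $[-2,2]$ and do not involve coordinate $j$ either. □

### 4.3 The Learner

The learner builds surrogate models $h_1,\dots,h_R:\Omega\to[-1,1]$, one for each round. It uses them to run the client without querying $f$.

**The simulation.** Draw $V\in\Gamma$ and the client's coins $\omega$. Stop if the monitor rejects the batch. In Step 2, turn fresh examples $(z,f(z))$ into examples $(V^{-1}z,f(z))$ for $f\circ V$.

In round $s$, put $\bar y_j=h_s(Vx_j)$. Estimate each $\varphi_i(\bar y)$ by averaging over independent random labels with means $\bar y_j$. Use polynomially many trials, enough that all estimates are within $1/(2K)$ except with probability $1/(4K^2)$. Answer each request with the corresponding weighted sum of the estimates. At the end, output $\hat f\circ V^{-1}$.

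Say that *round $s$ fails* if one of its replies is not valid for $f\circ V$.

**Lemma 4.4.** *There is $\zeta=d^{-O(1)}$ with the following property. Given $h_1,\dots,h_{s-1}$, one can sample a function $\psi:\Omega\to[-1,1]$ such that, for every $h_s$,*
$$\Pr[\text{round }s\text{ fails}]>\frac1{2K^2}\quad\Longrightarrow\quad\Pr_\psi\big[\,|\langle f-h_s,\psi\rangle|\ge\zeta\,\big]\ge\zeta.$$
*Evaluating $\psi$ takes polynomial time and polynomially many calls to the client and to $h_1,\dots,h_{s-1}$. Sampling $\psi$ uses labelled examples only if the client does.*

*Proof.* Fix a constant $p$ with $(32ep/\beta)^p\le1/(8K^3)$. For large $d$ we have $2pt\le d^{1/20}$.

Given $\omega$, an index $k$ and a tuple $I$, let $W_{\omega,k,I}(V)$ be the expected value of $\hat w_I$, conditioned on $\omega$ and $V$. Here $w$ is the $k$th request of round $s$, and $\hat w=0$ if there is no such request. Running the simulation up to that request samples $W_{\omega,k,I}(V)$. It does not use $h_s$.

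To generate $\psi$, draw $\omega$ and uniform $k\in[K]$, $I\in[K]^{2p}$ and $j\in[K]$. Output $\psi=0$ unless the batch is accepted, $I$ is a split tuple of its probes, and $j$ occurs in (5). Otherwise apply Lemma 4.2 to $W_{\omega,k,I}$ and the queries involved in $I$, with $x_j$ listed first. Choose one of the kernels $J$ at random, and a uniform $z'\in\Omega$. Draw and fix all coins and examples used by the sampler for $J$. Let $\psi(z)$ be that sampler's output on $(z,z')$.

Now suppose that round $s$ fails with probability above $1/(2K^2)$. Put $g=f-h_s$ and $y_j=f(Vx_j)$. Since $\ell(w)\ge\|w\|_1/K$, accurate estimates contribute at most $\tau(w)/2$ to the error of a reply. So with probability at least $1/(4K^2)$, some request in round $s$ has $|\sum_i\hat w_i\Delta_i|>1/2$.

Sum (4) over the requests of this round and take expectations. The left side is at least $4^{-p}/(4K^2)$. By the choice of $p$, the terms $(8ep/\beta)^p$ total at most half of this. Each $\Delta_I$ is determined by $\omega$ and $V$, so (5) gives
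$$\mathbb E_\omega\sum_k\sum_{I\text{ split}}\sum_j\mathbb E_V\big[W_{\omega,k,I}(V)\,g(Vx_j)\,A_{I,j}(V)\big]\ge\frac{16^{-p}}{8K^2}.$$

Set $\kappa=16^{-p}/(24K^{2p+4})$. Over our random $(\omega,k,I,j)$, the inner expectation has mean at least $3\kappa$, where discarded choices count as zero. It is at most 2, so it is at least $\kappa$ with probability at least $\kappa$.

In that event, Lemma 4.2 shows that with probability at least $1/(d+1)$ we choose a kernel with $|\mathbb E\,g(z)g(z')J(z,z')|\ge\kappa'$, where $\kappa'=(\kappa/d)^{32}$. Then $\mathbb E|\langle g,\psi\rangle|\ge\kappa'/2$ over $z'$ and the fixed coins and examples. Hence $|\langle g,\psi\rangle|\ge\kappa'/4$ with probability at least $\kappa'/8$. Take $\zeta=\kappa\kappa'/(8(d+1))$. □

*Proof of Theorem 4.1.* For $s=1,\dots,R$, start with $h_s=0$ and repeat the following steps.

1. Draw $\lceil d/\zeta\rceil$ fresh functions $\psi$ from Lemma 4.4. Estimate each $\langle f-h_s,\psi\rangle$ to within $\zeta/4$.
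2. If every estimate has magnitude below $3\zeta/4$, finalize $h_s$.
3. Otherwise take a $\psi$ whose estimate has magnitude at least $3\zeta/4$, and negate it if the estimate is negative. Replace $h_s$ by $h_s+(\zeta/2)\psi$, clipped to $[-1,1]$.

We can make all estimates accurate except with probability $o(1)$. At an update we then have $\langle f-h_s,\psi\rangle\ge\zeta/2$, so $\|f-h_s\|^2$ falls by at least $\zeta^2/4$. Thus there are at most $4/\zeta^2$ updates for each $s$.

If round $s$ fails with probability above $1/(2K^2)$ under the current $h_s$, Lemma 4.4 shows that Step 1 finds no function of correlation at least $\zeta$ with probability at most $e^{-d}$. So with probability $1-o(1)$, the final surrogates make the probability that any round fails at most $1/(2K)$.

Consider the rule that gives the simulated reply when it is valid, and the exact value otherwise. Definition 3.3 applies to this rule, and it agrees with the simulation unless a round fails. The simulation therefore outputs a hypothesis of error at most $\varepsilon$ with probability at least $1/(2K)$. Run it $2Kd$ times, estimate each error to within $1/(2K)$, and return the best hypothesis.

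For (a), let $E_s$ be the time to evaluate $h_s$. Then $E_s\le d^{O(1)}(T+\sum_{s'<s}E_{s'})$, which gives $E_s\le d^{O(s)}T$.

For (b), the learner accesses $f$ only to estimate polynomially many correlations to inverse-polynomial accuracy.

For (c), stop at the first update and output its $\psi$. All surrogates are zero until then, so the time is $d^{O(1)}T$ and $\langle f,\psi\rangle\ge\zeta/2$. If no update occurs, the learner finishes in time $d^{O(1)}T$ with a hypothesis of correlation at least $2/K$. □

### 4.4 Concrete Security for Neural Networks

For a unit vector $w$, let $f_w(x)=\operatorname{sign}\cos(6d\langle w,x\rangle)$. Replacing the cosine by a triangle wave shows that $f_w$ is the sign of a one-hidden-layer ReLU network with at most $4d$ units.

**Corollary 4.5.** *Assume CLWE. No polynomial-time local client of polynomial size and locality at most $d^{1/25}$ $\varepsilon$-extracts a random copy of $f_w$ with $\varepsilon\le1/2-1/\mathrm{poly}(d)$.*

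*Proof.* The $f_w$ form a single orbit. After enlarging $K$, Theorem 4.1(c) turns such a client into an efficient weak learner for every $f_w$. Let $M=d^{O(1)}$ examples suffice to run this learner and to test its correlation on fresh data.

Take CLWE samples $(y,u)$ with $\gamma=6\sqrt{d/2\pi}\ge2\sqrt d$ and $\sigma=(dM)^{-10}$. Keep those for which $\|y\|$ is within $\sigma$ of $\sqrt{d/2\pi}$. These form an inverse-polynomial fraction. Output the uniform point $x=y/\|y\|$ with label $\operatorname{sign}\cos(2\pi u)$.

Except with negligible probability, $2\pi u$ is within $O(d\sigma)$ of $6d\langle w,x\rangle$ modulo $2\pi$. The density of $\langle w,x\rangle$ is $O(\sqrt d)$, and there are at most $4d$ sign changes. So each label equals $f_w(x)$ except with probability $O(d^{3/2}\sigma)$, and the learner passes the correlation test with probability $1-o(1)$. If $u$ is instead independent and uniform, it passes with probability $o(1)$. This contradicts CLWE. □

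## 5 Extension to Adaptive Queries

An *adaptive* local client may add queries and probes at any time. It has at most $K$ queries, $K$ probes and $K$ requests in total. The monitor compares each new query with all earlier ones, and ends the interaction if it rejects. In this section clients skip Step 2, and their running time is unbounded.

**Theorem 5.1.** *Let $\pi$ be a distribution over models that is invariant under $\Gamma$ and under negation. Suppose that $\mathbb E_{f\sim\pi}\langle f,u\rangle^2\le\eta\|u\|^2$ for all $u$, where $\eta$ is negligible in $d$. Consider an adaptive local client of size $d^{O(1)}$ and locality at most $d^{1/25}$.*

*Then, except with negligible probability, the replies $\sum_iw_i\varphi_i(0)$ are all valid for $f\sim\pi$. Consequently, under some valid reply rule, the client's expected error is at least $1/2-\mathrm{negl}(d)$.*

*Proof.* Fix the client's coins and give it the stated replies. Its queries, probes and requests are then fixed and independent of $f$. Consider one request, and use Lemma 4.3 with $\bar y=0$ and a constant $p$.

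By invariance, we may take $y_j=f(Vx_j)$ with $f\sim\pi$ and $V$ uniform. For a split tuple, (5) writes $\mathbb E\Delta_I$ as $4^p$ times a sum of at most $t$ terms $\mathbb E_f\mathbb E_V\,f(Vx_j)A_{I,j}$.

Apply Lemma 4.2 with $W=1$ and $\kappa=d^{-c}$, for a constant $c$. Its kernels do not depend on $f$, and each satisfies
$$\mathbb E_f\big|\mathbb E_{z,z'}f(z)f(z')J(z,z')\big|\le\mathbb E_{z'}\mathbb E_f|\langle f,J(\cdot,z')\rangle|\le\sqrt\eta.$$
By Markov's inequality, the probability over $f$ that $|\mathbb E_Vf(Vx_j)A_{I,j}|\ge\kappa$ is at most $(d+1)(d/\kappa)^{32}\sqrt\eta$. This is negligible, so $|\mathbb E\Delta_I|\le2\cdot4^ptd^{-c}$ for large $d$.

By (4) and Markov's inequality, the reply is invalid with probability at most
$$(8ep/\beta)^p+2\cdot4^pK^{2p}t\,d^{-c}.$$
Choosing first $p$ and then $c$ makes this smaller than any given inverse polynomial. A union bound over the requests proves the first claim.

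Now use the stated replies whenever they are valid. Except with negligible probability, the output equals a hypothesis that is independent of $f$. By invariance under negation, such a hypothesis has expected error $1/2$. □

We apply the theorem to two distributions.

- **Networks.** Draw $\pm f_w$ with a uniform sign and a uniform unit vector $w$.
- **Trees.** Let $q$ be even and $k=\lfloor\log_2d\rfloor$. Draw a uniform $k$-set $S\subseteq[d]$ and independent uniform balanced functions $\sigma_i:[q]\to\{-1,1\}$. The model $\prod_{i\in S}\sigma_i(x_i)$ is a decision tree with subset splits and at most $d$ leaves.

**Corollary 5.2.** *Theorem 5.1 applies to both distributions.*

*Proof.* Both have the required invariances. Trees with different sets $S$ lie in mutually orthogonal subspaces, so we may take $\eta=1/\binom dk$.

For networks we use the classical formula [18, Ch. IV]
$$\mathbb E_x\,e^{i\lambda\langle w,x\rangle}Y(x)=i^{\,l}\,\Gamma(d/2)\,(2/\lambda)^{d/2-1}J_{l+d/2-1}(\lambda)\,Y(w).$$
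Here $Y$ is a spherical harmonic of degree $l$, and $\Gamma(\cdot)$ and $J_\nu$ are the gamma and Bessel functions. Since $|J_\nu|\le1$ and $\Gamma(d/2)\le(d/2)^{d/2-1}$, the operator with kernel $e^{i\lambda\langle w,x\rangle}$ has norm at most $(d/\lambda)^{d/2-1}$. By the Fourier series of the square wave, the operator with kernel $f_w(x)$ has norm at most
$$\frac4\pi\sum_{n\text{ odd}}\frac{(6n)^{1-d/2}}n\le2^{-d}.$$
So we may take $\eta=4^{-d}$. □

### 5.1 The Monitor Is Necessary

Locality alone does not protect these models.

**Proposition 5.3.** *Without the monitor, a polynomial-time client of locality two extracts either family to any inverse-polynomial error, with probability $1-o(1)$. It uses one batch, and each of its queries is individually uniform.*

*Proof.* **Trees.** For each position $i$, query many pairs $(x,x')$, where $x$ is uniform and $x'$ is obtained by redrawing position $i$. Average the product of the two labels over the pairs with $(x_i,x_i')=(1,a)$. The result is $\sigma_i(1)\sigma_i(a)$ if $i\in S$, and 1 otherwise. This determines the model up to sign. One more request determines the sign.

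**Networks.** Put $a=d^{-4}$. For many independent uniform orthonormal pairs $(x,v)$, query $x$ and $x'=x\cos a+v\sin a$. Let $F$ indicate that the two labels differ. Requests give the matrix $M=\mathbb E[Fvv^{\mathsf T}]$ to any inverse-polynomial accuracy. By symmetry, $M$ has an eigenvalue $m_1$ on $w$ and a single eigenvalue $m_0$ on $w^\perp$, with
$$(d-1)(m_1-m_0)=\mathbb E\big[F\,(d\langle w,v\rangle^2-1)\big].\tag{6}$$

Write $(\langle w,x\rangle,\langle w,v\rangle)=L(\cos\theta,\sin\theta)$. Then $\theta$ is uniform and independent of $L$, and $\Pr[L^2>u]=(1-u)^{d/2-1}$. Also $\langle w,x'\rangle=L\cos(\theta-a)$.

Let $c$ range over the at most $4d$ zeros of $\cos(6dc)$ in $(-1,1)$. If $|c|<L$, the function $L\cos(\cdot)$ crosses $c$ at two angles. At both, $L^2\sin^2(\cdot)=L^2-c^2$, and each lies in $[\theta-a,\theta]$ with probability $a/2\pi$.

The indicator $F$ equals the number of crossings in this interval unless there are two. Two crossings force $0\le L-|c|\le a^2$ for some $c$. This has probability $O(d^2a^2)$, because $L$ has density at most $d$. Moreover, $L^2\sin^2(\cdot)$ varies by at most $2a$ on the interval. Hence the right side of (6) equals
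$$\frac a\pi\sum_c\mathbb E\Big[\mathbf 1[L>|c|]\big(d(L^2-c^2)-1\big)\Big]+O(d^3a^2)=\frac a\pi\sum_c\Big(2(1-c^2)^{d/2}-(1-c^2)^{d/2-1}\Big)+O(d^3a^2).$$

Let $Q=\int_{-1}^1(1-c^2)^{d/2-1}\,dc=\Theta(d^{-1/2})$. The same integral with exponent $d/2$ equals $Qd/(d+1)$. The zeros are spaced $\pi/(6d)$ apart and both integrands are unimodal. So the last sum is $\frac{6d}\pi\cdot\frac{d-1}{d+1}\,Q+O(1)=\Theta(\sqrt d)$.

It follows that $m_1-m_0\ge d^{-5}$. The top eigenvector of the estimated matrix therefore gives $\pm w$ to any inverse-polynomial accuracy. We have $f_w=f_{-w}$, and moving $w$ by $\delta$ changes $f_w$ on a set of measure $O(d^{3/2}\delta)$. One more request determines the sign. □

## 6 Conclusion

For symmetric classes and local clients, the reduction sought in [14] exists, and checking pairs of queries is enough to obtain it. Under CLWE, an efficient single-batch covert attack on general neural networks over the sphere would have to use its labels in a way that Definition 3.2 excludes.

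We have not proved security against all efficient clients, and this is the main open problem. A second question is whether Theorem 4.1(a) can be made polynomial for any number of rounds. A third is to extend the reduction to benign distributions with less symmetry.

## References

[1] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[2] J. Błasiok, P. Lou, A. Rosen, M. Sudan. Expanders meet Reed–Muller: Easy instances of noisy k-XOR. arXiv:2604.04188.

[3] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

[4] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[5] R. Canetti, A. Karchmer. Covert learning: How to learn with an untrusted intermediary. *TCC*, 2021.

[6] S. Chen, N. Carlini, D. Wagner. Stateful detection of black-box adversarial attacks. *SPAI*, 2020.

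[7] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.

[8] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *JCSS*, 2012.

[9] V. Feldman, B. Ghazi. On the power of learning from k-wise queries. *ITCS*, 2017.

[10] B. Ghazi, P. Manurangsi, T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.

[11] I. Hair, A. Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479.

[12] J. Holmgren, R. Jawale. Locally covert learning. *ITC*, 2023.

[13] M. Juuti, S. Szyller, S. Marchal, N. Asokan. PRADA: Protecting against DNN model stealing attacks. *EuroS&P*, 2019.

[14] A. Karchmer. Theoretical limits of provable security against model extraction by efficient observational defenses. *SaTML*, 2023.

[15] A. Karchmer. Distributional PAC-learning from Nisan's natural proofs. *ITCS*, 2024.

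[16] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[17] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[18] E. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.

[19] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[20] L.REMOVED Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
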